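\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newenvironment{proof}{\smallskip\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\logit}{logit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bth}{\widehat{\bm{\theta}}}
\newcommand{\btt}{\widetilde{\bm{\theta}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
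\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf Efficient Estimation of Mixture Quantiles\\ by Constrained Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture quantiles model writes a quantile function as a nonnegative combination of basis quantiles. Peng, Li and Uryasev proved asymptotic normality of least squares on a fixed number of sample quantiles, with optimal weights that involve the unknown density. We show that constrained linear regression with weights computed from the data attains the information bound of the whole sample, for every finite basis and every interior parameter. No density, smoothness, moments or finite Fisher information are assumed, and the limit law on the boundary is also found. When the true quantile function is regular, we prove a Berry--Esseen bound that is free of the number of quantiles and of the number of basis functions. For I-splines with $K$ knots and $N$ observations, the Cram\'er--Rao variance is attained at a smooth truth whenever $K=o(N)$. Within this range, it is attainable locally uniformly if and only if $K=o(\sqrt N)$.
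\end{abstract}

\section{Introduction}

An estimator that is chosen for its tractability raises the question of how much accuracy has been given up. This paper answers that question for mixture quantiles, the distributions whose quantile function is a weighted sum of given basis quantiles.

\citet{PLU} fit such models by regressing sample quantiles on the basis, which is a convex problem even when the likelihood is not concave. Their main distributional result, Proposition 4, fixes the basis and $J$ probability levels and assumes a positive bounded density. If $\bX$ is the design matrix and $\bC$ is the asymptotic covariance of the sample quantiles, it gives a normal limit with covariance $\bH_0=(\bX^\top\bC^{-1}\bX)^{-1}$ for the weight matrix $\bC^{-1}$. This weight is unknown in practice, $\bH_0$ is optimal only among estimators built from those $J$ quantiles, and binding constraints are not covered. Fixed sets of levels are also used by \citet{Ogawa}, \citet{LW} and, for location-scale models, \citet{AB}.

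Full efficiency is known under regularity conditions. \citet{CGJ} construct efficient L-estimators for smooth location-scale families. \citet{Parzen} treats the same problem as a regression in a reproducing kernel Hilbert space, and we borrow this point of view. \citet{ACM} reach the efficiency of maximum likelihood in regular parametric models with a growing number of L-moments. Le Cam's one-step method is efficient in models that are differentiable in quadratic mean \citep{LY}. Mixture quantiles models are often irregular. The support may move with the parameter, and a Pareto tail attached at a fixed level, as in the electricity example of \citet{PLU}, produces a moving jump in the density. For the center of a symmetric distribution, \citet{Stone} covers finite and infinite information with a single estimator. We obtain a statement of this kind for every mixture quantiles model.

The closest work on large bases is \citet{AO}. They derive Gaussian approximations for an L-moment estimator with many components from strong approximations of the quantile process. They also treat penalties and estimated bases, which we do not. To our knowledge, neither efficiency for an arbitrary basis nor the largest spline basis that permits efficient estimation has been determined before.

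We prove three things. First, for any fixed basis, one quadratic program gives an estimator with asymptotic covariance $\bH_*$ at interior parameters. This matrix is below $\bH_0$ for every choice of levels, and it is the local asymptotic minimax bound for all estimators. The true distribution may have atoms, gaps, singular parts and arbitrarily heavy tails. Second, for a regular true quantile function, the regression of \citet{PLU} with estimated weights satisfies a finite-sample normal approximation with an absolute constant. The basis is arbitrary, and almost all order statistics may be used. The main tool is a linearization of L-statistics whose error is small relative to the standard deviation for \emph{every} coefficient vector. Earlier expansions in exponential spacings appear in \citet{CGJ} and \citet{Bjerve}. Third, for I-splines, $\sqrt N$ knots is the exact threshold for locally uniform efficiency. The regression is efficient below the threshold, and no estimator is efficient at or above it.

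Section \ref{sec_model} defines the model and its information, and Section \ref{sec_est} defines the estimators. Sections \ref{sec_eff}, \ref{sec_normal} and \ref{sec_spline} state the three results, and Section \ref{sec_concl} concludes. All proofs are in the appendices.

\section{Mixture Quantiles Model and Its Information}\label{sec_model}

Let
$Q_0=1$;
$Q_1,\ldots,Q_I=$ nondecreasing left-continuous real functions on $(0,1)$, with $Q_0,\ldots,Q_I$ linearly independent;
$\bm\Theta=\R\times[0,\infty)^I=$ feasible set;
$Q=$ true quantile function;
$F=$ its distribution function;
$\dd Q=$ the measure with $\dd Q([u,v))=Q(v)-Q(u)$;
$q=Q'$, where it exists;
$\pi(p)=p(1-p)$;
$\Gamma(u,v)=\min(u,v)-uv$;
$\cH=$ space of absolutely continuous $\Psi$ on $[0,1]$ with $\Psi(0)=\Psi(1)=0$ and $\|\Psi\|^2=\int_0^1\Psi'^2<\infty$.
The reproducing kernel of $\cH$ is $\Gamma$, so $\Psi(p)^2\le\pi(p)\|\Psi\|^2$. We write $\preceq$ for the positive semidefinite order.

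\paragraph{Model formulation}
For $\ba\in\R^{I+1}$ put $G_{\ba}=\sum_{i=0}^I a_iQ_i$. Unless stated otherwise, the observations are i.i.d.\ with quantile function $Q=G_{\bt^*}$ for some $\bt^*\in\bm\Theta$.

\paragraph{Information}
Define, with $\min\emptyset=\infty$,
\begin{equation}\label{info}
\cI(\ba)=\min\big\{\|\Psi\|^2:\ \Psi\in\cH,\ \ \Psi\,\dd Q=G_{\ba}\,\dd p\ \text{ on }(0,1)\big\}.
\end{equation}
The set $\cS=\{\ba:\cI(\ba)<\infty\}$ is a subspace, and the minimizer $\Psi_{\ba}$ is linear in $\ba\in\cS$. By linear independence, $\cI$ is a positive definite quadratic form on $\cS$. Let $\bH_*$ be the positive semidefinite matrix given by
\begin{equation}\label{Hstar}
\bc^\top\bH_*\bc=\max\{(\bc^\top\ba)^2:\ \cI(\ba)\le1\}.
\end{equation}
Its range is $\cS$, and the bilinear form of $\cI$ satisfies $\cI(\bH_*\bc,\ba)=\bc^\top\ba$ for $\ba\in\cS$. In a classical regular model, $\Psi_{\ba}=G_{\ba}/q$, the score in direction $\ba$ is $-\Psi_{\ba}'\circ F$, and $\bH_*$ is the inverse Fisher information matrix. Definition \eqref{info} makes sense without any regularity.

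\paragraph{Information in finitely many quantiles}
For levels $0<p_1<\cdots<p_J<1$ at which $0<q<\infty$, let
\[
\bX=[Q_i(p_j)]_{J\times(I+1)},\qquad \bC=[q(p_j)q(p_l)\Gamma(p_j,p_l)]_{J\times J},\qquad \bH_0=(\bX^\top\bC^{-1}\bX)^{-1}.
\]
The last definition requires $\bX$ to have full column rank. The reproducing property gives
\begin{equation}\label{interp}
\bm z^\top\bC^{-1}\bm z=\min\big\{\|\Psi\|^2:\ \Psi\in\cH,\ \ q(p_j)\Psi(p_j)=z_j\text{ for all }j\big\},
\end{equation}
and the only minimizer is the piecewise linear interpolant.

\section{Parameter Estimation by Constrained Linear Regression}\label{sec_est}

Let
$N=$ sample size;
$M=N+1$;
$y_1\le\cdots\le y_N=$ order statistics;
$\widehat Q(p)=y_{\lceil Np\rceil}=$ sample quantile function.

\paragraph{Optimization problem statement}
Given a response $\bY$, a design $\bX$ and a matrix $\widehat\bS\succ0$, put
\begin{equation}\label{problem}
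\bth=\argmin_{\bt\in\bm\Theta}\ (\bY-\bX\bt)^\top\widehat\bS^{-1}(\bY-\bX\bt),
\qquad \widehat\bH=(\bX^\top\widehat\bS^{-1}\bX)^{-1}.
\end{equation}
The minimizer over all of $\R^{I+1}$ is denoted by $\btt$. We use two choices of the inputs.

\paragraph{Regression on smoothed quantiles}
Let $R_J=1+\sum_{i\ge1}[Q_i(1-\frac1{2J})-Q_i(\frac1{2J})]$. Take integers $J=J_N\to\infty$ with
\begin{equation}\label{Jrule}
J^5R_J^2\le\sqrt N
\end{equation}
for large $N$, for instance the largest such $J$. For $2\le j\le J-2$ let $b_j(p)=J(1-|Jp-j|)_+$. The response, the design and the estimated covariance have entries
\[
\bar Y_j=\int_0^1 b_j\widehat Q\,\dd p,\qquad
\bar X_{ji}=\int_0^1 b_jQ_i\,\dd p,\qquad
\widehat V_{jl}=\iint b_j(u)b_l(v)\Gamma(u,v)\,\dd\widehat Q(u)\,\dd\widehat Q(v).
\]
The last integral is a finite sum, since $\dd\widehat Q$ has mass $y_{n+1}-y_n$ at $n/N$. We solve \eqref{problem} with $\bar\bY$, $\bar\bX$ and $\widehat\bS=\widehat{\bm V}+\mathrm{Id}$. Regularizing the weight matrix is a familiar device when there are many moment conditions \citep{CF}.

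\paragraph{Regression on order statistics}
Choose an integer $m\ge1$ and ranks $m\le n_1<\cdots<n_J\le M-m$. Let $p_j=n_j/M$ and $\bY=(y_{n_1},\ldots,y_{n_J})^\top$, and let $\bX$ be as in Section \ref{sec_model}. This is the regression of \citet{PLU}. We take $\widehat\bS=\widehat\bC$, the matrix $\bC$ with $q$ replaced by the following estimate.

Put $\eta=m^{-1/8}$ and $T=\log\frac{M-m}{m}$. Set aside an independent pilot sample of size $N_0=\lceil\eta N\rceil$, and let $z_k$ be its sample quantile at the level with logit $k\eta$. Define $\widehat L(k\eta)=\log((z_{k+1}-z_k)/\eta)$ for $|k|\le\lceil T/\eta\rceil$, and interpolate linearly. Then
\begin{equation}\label{pilot}
\widehat q(p)=\exp\big(\widehat L(\logit p)\big)/\pi(p).
\end{equation}
If one of the differences is zero, set $\widehat q=1$. When $m\to\infty$, the total sample size $N+N_0$ is $(1+o(1))N$, so the pilot has no first-order cost.

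\section{Asymptotic Efficiency}\label{sec_eff}

Let
$\cT=\{\bm t\in\R^{I+1}: t_i\ge0\text{ whenever }i\ge1\text{ and }\theta_i^*=0\}=$ tangent cone;
$\bZ\sim\cN(\bm 0,\bH_*)$;
$\cL=$ a nonnegative loss that is a nondecreasing function of the absolute error.
In this section the basis is fixed and the regression is on smoothed quantiles.

\begin{Proposition}\label{prop_limit}
For every basis and every $\bt^*\in\bm\Theta$, the matrix $\bar\bX$ has full column rank for large $N$, and the following hold.
\begin{itemize}
\item[(i)] If the sample is drawn under $\bt_N\in\bm\Theta$ with $\bt_N=\bt^*+O(N^{-1/2})$, then
\[
\sqrt N(\btt-\bt_N)\overset{d}{\to}\cN(\bm0,\bH_*),\qquad \widehat\bH\overset{p}{\to}\bH_*.
\]
If $\bt^*$ is interior, then $\bth=\btt$ with probability tending to one.
\item[(ii)] If the sample is drawn under $\bt^*$, then
\[
\sqrt N(\bth-\bt^*)\overset{d}{\to}\argmin_{\bm t\in\cT\cap\cS}\cI(\bm t-\bZ).
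\]
\end{itemize}
\end{Proposition}

When $\cS=\R^{I+1}$, the limit in (ii) has the form known for constrained maximum likelihood in regular models \citep{SL}. The next result shows that $\bH_*$ cannot be improved.

\begin{Proposition}\label{prop_opt}
(i) For all levels at which $\bH_0$ is defined, $\bH_*\preceq\bH_0$. Moreover, $\bc^\top\bH_*\bc<\bc^\top\bH_0\bc$ unless $\Psi_{\bH_*\bc}$ is piecewise linear with knots among these levels.

(ii) If $\bt^*$ is interior, then for every $\bc$ and all estimators $T_N$,
\[
\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{|\bt-\bt^*|\le R/\sqrt N}\E_{\bt}\,\cL\big(\sqrt N(T_N-\bc^\top\bt)\big)\ \ge\ \E\,\cL(\bc^\top\bZ).
\]
Equality holds for $T_N=\bc^\top\bth$ when $\cL$ is bounded and continuous.
\end{Proposition}

See Appendices \ref{app_limit} and \ref{app_opt} for the proofs. The gain over $\bH_0$ can be a gain in rate. Suppose that the basis is continuous at $p_0$ and that $Q$ has finite, unequal one-sided derivatives $q_-$ and $q_+$ there, as happens when a Pareto tail is attached at $p_0$. For $\ba\in\cS$, \eqref{info} gives $G_{\ba}(p_0)=q_-\Psi_{\ba}(p_0)=q_+\Psi_{\ba}(p_0)$, so $G_{\ba}(p_0)=0$. The fitted $p_0$-quantile therefore has error $o_p(N^{-1/2})$, whereas $\bH_0$ is always nonsingular.

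\section{Asymptotic Normality in Any Dimension}\label{sec_normal}

Let
$\bY^*=(Q(p_1),\ldots,Q(p_J))^\top$;
$\bt^*=$ any vector in $\bm\Theta$;
$\beta=[N(\bY^*-\bX\bt^*)^\top\bC^{-1}(\bY^*-\bX\bt^*)]^{1/2}=$ approximation error, which is zero if $Q=G_{\bt^*}$;
$\Lambda_{\ba}=$ the minimizer in \eqref{interp} for $\bm z=\bX\ba$;
$\kappa=\max_{\ba\ne\bm0}\|\Lambda_{\ba}'\|_\infty^2/(M\|\Lambda_{\ba}\|^2)=$ leverage;
$\Phi=$ standard normal distribution function.
This section and the next use the regression on order statistics.

For $\gamma\ge1$ and $0\le\varepsilon\le1$, call $Q$ \emph{$(\gamma,\varepsilon)$-regular} if it is continuously differentiable, $q>0$, and $\log q=\ell_1+\ell_2$, where $\ell_1,\ell_1',\ell_2$ are locally absolutely continuous and
\begin{equation}\label{regular}
\pi|\ell_1'|\le\gamma,\qquad \pi^2|\ell_1''|\le\gamma,\qquad \int_0^1\pi\,\ell_2'^2\,\dd p\le\varepsilon^2 .
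\end{equation}
The first inequality is the tail condition of \citet{CR}. The normal, logistic, Student (including Cauchy) and generalized Pareto quantile functions satisfy $\pi|Q''|\le\gamma_0Q'$ and $\pi^2|Q'''|\le\gamma_0Q'$ for some $\gamma_0\ge1$. These two inequalities are preserved by nonnegative combinations. A mixture of any number of components with a common $\gamma_0$ is thus $(2\gamma_0^2,0)$-regular.

\begin{Proposition}\label{prop_BE}
There is an absolute constant $A$ with the following property. Suppose that $Q$ is $(\gamma,\varepsilon)$-regular and that $\bX$ has full column rank, and put $\delta=\gamma m^{-1/8}+\varepsilon$. Then for every $\bc\neq\bm0$,
\begin{equation}\label{BE}
\sup_x\left|P\left(\frac{\sqrt N\,\bc^\top(\btt-\bt^*)}{\sqrt{\bc^\top\bH_0\bc}}\le x\right)-\Phi(x)\right|\le A\big(\sqrt\kappa+\beta+\delta^{2/3}\big).
\end{equation}
The same bound holds with $\widehat\bH$ in place of $\bH_0$. If $\bt^*$ is interior, then also
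\begin{equation}\label{inactive}
P(\bth\ne\btt)\le A\Big(\beta+\delta+\sum_{i=1}^I\frac{(\bH_0)_{ii}}{N\theta_i^{*2}}\Big).
\end{equation}
\end{Proposition}

Appendix \ref{app_BE} contains the proof. If consecutive ranks differ by at least $m$, then $\kappa\le1/m$. For a correctly specified model, the right side of \eqref{BE} is then bounded in terms of $\gamma$, $\varepsilon$ and $m$ alone. Neither $I$, nor $J$, nor the conditioning of the basis enters.

One may also use every rank from $m$ to $M-m$. Take a fixed, correctly specified model with $\cS=\R^{I+1}$, and let $m\to\infty$ and $m/N\to0$. Then $\Lambda_{\ba}'$ consists of the cell averages of $\Psi_{\ba}'\in L_2$, so $\bH_0\to\bH_*$ and $\kappa\to0$. If $Q$ is $(\gamma,0)$-regular, the regression on $N-o(N)$ order statistics is therefore asymptotically normal with covariance $\bH_*$.

\section{Discussion of Estimation with I-Splines}\label{sec_spline}

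Let
$r\ge2$ be a fixed degree;
$K=K_N=$ number of equal cells of $[0,1]$, with $K\to\infty$ and $K=o(N)$;
$B_1,\ldots,B_I=$ B-splines of degree $r-1$ with simple interior knots $j/K$, so that $I=K+r-1$ and $\sum_iB_i=1$;
$Q_i(p)=\int_0^pB_i=$ I-splines \citep{Ramsay}, up to scale;
$m=\lceil\sqrt{N/K}\rceil$;
$n_j=jm$ for all $j\ge1$ with $jm\le M-m$.

Fix $\gamma_0\ge1$. Consider parameters $\bt^\circ=\bt^\circ_N$ with $\theta_i^\circ\ge1/\gamma_0$ for $i\ge1$, and put $Q^\circ=G_{\bt^\circ}$ and $q^\circ=(Q^\circ)'$. Assume that $q^\circ$ and its derivative are bounded by $\gamma_0$ and that this derivative is $\gamma_0$-Lipschitz. The uniform distribution is an example. With $\cI$ and $\bH_*$ computed at $\bt^\circ$, put
\[
\sigma_i^2=(\bH_*)_{ii},\qquad \cB(R)=\{\bt\in\bm\Theta:\ N\,\cI(\bt-\bt^\circ)\le R^2\}.
\]
Thus $\sigma_i^2/N$ is the Cram\'er--Rao variance for $\theta_i$ at $\bt^\circ$, and $\cB(R)$ is the usual local neighborhood. Competing estimators $T_N$ may use all $N+N_0$ observations.

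\begin{Proposition}\label{prop_spline}
Uniformly in $1\le i\le I$ we have $\sigma_i^2\asymp K$. Moreover:
\begin{itemize}
\item[(i)] Under $\bt^\circ$, $\sqrt N(\widetilde\theta_i-\theta_i^\circ)/\sigma_i\overset d\to\cN(0,1)$, uniformly in $i\ge1$.
\item[(ii)] Let $K=o(\sqrt N)$. For every $R$, under $\bt$ we have $\sqrt N(\widehat\theta_i-\theta_i)/\sigma_i\overset d\to\cN(0,1)$, uniformly in $i\ge1$ and $\bt\in\cB(R)$. This is optimal: for all $i=i_N\ge1$ and all $T_N$,
\[
\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{\bt\in\cB(R)}\E_{\bt}\,\cL\big(\sqrt N(T_N-\theta_i)/\sigma_i\big)\ge\int\cL\,\dd\Phi .
\]
\item[(iii)] Let $K\ge b\sqrt N$ for some $b>0$. There are $c_0,R_0>0$, depending only on $b,r,\gamma_0$, such that for each $R\ge R_0$ and all large $N$,
\[
\inf_{T_N}\sup_{\bt\in\cB(R)}P_{\bt}\big(\sqrt N|T_N-\theta_i|\ge c_0R\,\sigma_i\big)\ge c_0
\]
for every $i$ such that $B_i$ is supported in $[1/3,2/3]$.
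\end{itemize}
\end{Proposition}

The proof is given in Appendix \ref{app_spline}. In case (iii), the minimax squared error on $\cB(R)$ is at least $c_0^3R^2$ times the Cram\'er--Rao variance, and $R$ is arbitrary. Passing to subsequences shows that $K=o(\sqrt N)$ is necessary as well as sufficient for locally uniform efficiency.

The obstruction comes from placing the knots on the probability axis. A sample determines the probability level of a feature of the density only to within $N^{-1/2}$. When the knots are closer than this, one can detect a bump but cannot tell which coefficient produced it.

\section{Conclusion}\label{sec_concl}

To first order, fitting mixture quantiles by constrained linear regression loses no accuracy. This holds at interior parameters for every finite basis, and for I-splines up to the exact size at which every estimator fails. Some questions remain. We claim no minimax property on the boundary of $\bm\Theta$. When $\bH_*\bc=\bm0$, we prove an error of $o_p(N^{-1/2})$ but do not find its exact order. The rule \eqref{Jrule} and the exponents in \eqref{BE} were chosen to keep the proofs short, and they are not meant as tuning advice.

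\appendix

\section{Proof of Proposition \ref{prop_limit}}\label{app_limit}

Write $|\al|_{\bS}^2=\al^\top\bS\al$. The following standard fact is used for both regressions.

\begin{Lemma}\label{lem_gls}
Let $\bX$ have full column rank, $\bS\succ0$, and $(1-\Delta)\bS\preceq\widehat\bS\preceq(1+\Delta)\bS$ with $\Delta\le1/2$. Put $\bH=(\bX^\top\bS^{-1}\bX)^{-1}$ and $\al=\bS^{-1}\bX\bH\bc$, and define $\widehat\bH$ and $\widehat\al$ likewise from $\widehat\bS$. Then $\bX^\top\al=\bX^\top\widehat\al=\bc$, $|\al|^2_{\bS}=\bc^\top\bH\bc$, and
\[
(1-\Delta)\bH\preceq\widehat\bH\preceq(1+\Delta)\bH,\qquad |\widehat\al-\al|_{\bS}\le2\Delta|\al|_{\bS}.
\]
\end{Lemma}

\begin{proof}
Only the last inequality needs an argument. The vector $\bm d=\widehat\al-\al$ satisfies $\bX^\top\bm d=\bm0$, so $\bm d^\top\bS\al=\bm d^\top\widehat\bS\widehat\al=0$. Hence $(1-\Delta)|\bm d|_{\bS}^2\le\bm d^\top\widehat\bS\bm d=\bm d^\top(\bS-\widehat\bS)\al\le\Delta|\bm d|_{\bS}|\al|_{\bS}$.
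\end{proof}

\paragraph{Step 1: the limiting covariance}
Define $\mathsf T:\cH\to\R^{J-3}$ by $(\mathsf T\Psi)_j=\int b_j\Psi\,\dd Q$. Then $\bm V=\mathsf T\mathsf T^*$ has entries $\iint b_j(u)b_l(v)\Gamma(u,v)\,\dd Q(u)\,\dd Q(v)$. With $\bS=\bm V+\mathrm{Id}$, the ridge regression identity reads
\[
\cI_J(\ba):=\ba^\top\bar\bX^\top\bS^{-1}\bar\bX\ba=\min_{\Psi\in\cH}\big(\|\Psi\|^2+|\bar\bX\ba-\mathsf T\Psi|^2\big).
\]
Taking $\Psi=\Psi_{\ba}$ gives $\cI_J\le\cI$. We claim that, along any subsequence,
\begin{equation}\label{lsc}
\ba_J\to\ba\quad\Longrightarrow\quad \cI(\ba)\le\liminf\cI_J(\ba_J).
\end{equation}
We may assume that $\cI_J(\ba_J)$ has a finite limit. The minimizers $\Psi_J$ then converge along a subsequence to some $\Psi$, weakly in $\cH$ and uniformly. Let $w$ be continuous with compact support in $(0,1)$. Its interpolants $w_J=\sum_jJ^{-1}w(j/J)b_j$ converge uniformly to $w$, and their supports eventually lie in a fixed compact set. By Cauchy--Schwarz,
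\[
\Big|\int w_JG_{\ba_J}\,\dd p-\int w_J\Psi_J\,\dd Q\Big|\le\|w\|_\infty J^{-1/2}\cI_J(\ba_J)^{1/2}\to0.
\]
So $\Psi\,\dd Q=G_{\ba}\,\dd p$, and weak lower semicontinuity of the norm gives \eqref{lsc}.

Since $\cI(\ba)>0$ for $\ba\ne\bm0$, \eqref{lsc} and compactness of the sphere show that $\cI_J$ is uniformly positive definite for large $J$. In particular $\bar\bX$ has full column rank. Put $\bH_J=(\bar\bX^\top\bS^{-1}\bar\bX)^{-1}$, so that $\bc^\top\bH_J\bc=\max\{(\bc^\top\ba)^2:\cI_J(\ba)\le1\}$. The maximizers are bounded, and by \eqref{lsc} their limit points satisfy $\cI\le1$. Together with $\cI_J\le\cI$, this gives
\begin{equation}\label{HJ}
\bH_J\succeq\bH_*,\qquad \bH_J\to\bH_*.
\end{equation}

\paragraph{Step 2: linearization}
Represent the sample as $G_{\bt_N}(U_n)$, where the $U_n$ are i.i.d.\ uniform with empirical distribution function $\mathbb U$. Then $D=\sup_u|\mathbb U(u)-u|=O_p(N^{-1/2})$. We have $u<U_{(\lceil Np\rceil)}$ if and only if $\mathbb U(u)<p$, and $\mathbb U=n/N$ on $[U_{(n)},U_{(n+1)})$. By Fubini's theorem,
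\begin{align*}
(\bar\bY-\bar\bX\bt_N)_j&=-\int\Big(\int_u^{\mathbb U(u)}b_j(p)\,\dd p\Big)\dd G_{\bt_N}(u),\\
\widehat V_{jl}&=\iint b_j(\mathbb U(u))\,b_l(\mathbb U(v))\,\Gamma(\mathbb U(u),\mathbb U(v))\,\dd G_{\bt_N}(u)\,\dd G_{\bt_N}(v).
\end{align*}
With probability tending to one, $D<1/(2J)$, and then only $u,v\in(\frac1{2J},1-\frac1{2J})$ contribute. On this interval $\dd G_{\bt_N}$ has mass $O(R_J)$, and $\dd G_{\bt_N}-\dd Q$ has total variation $O(R_J/\sqrt N)$. Also $0\le b_j\le J$, and $b_j$ is $J^2$-Lipschitz. Hence
\[
\sqrt N(\bar\bY-\bar\bX\bt_N)=\bm\xi+\bm\rho,\qquad \xi_j=-\sqrt N\int b_j(u)(\mathbb U(u)-u)\,\dd Q(u),
\]
where $\max_j|\rho_j|=O_p(J^2R_J/\sqrt N)$. Similarly, $\max_{j,l}|\widehat V_{jl}-V_{jl}|=O_p(J^3R_J^2/\sqrt N)$. By \eqref{Jrule}, $|\bm\rho|=o_p(1)$, and the operator norm $\Delta_N$ of $\widehat{\bm V}-\bm V$ is $O_p(1/J)$.

Since $\bS\succeq\mathrm{Id}$, Lemma \ref{lem_gls} applies with $\Delta=\Delta_N$. The vector $\bm\xi$ is centered with covariance $\bm V\preceq\bS$, so $|\bS^{-1/2}\bm\xi|=O_p(\sqrt J)$. Let $\bZ_N=\sqrt N(\btt-\bt_N)$. From $\bc^\top\bZ_N=\widehat\al^\top(\bm\xi+\bm\rho)$ we get, uniformly in $\bc$,
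\begin{equation}\label{lin}
|\bc^\top\bZ_N-\al^\top\bm\xi|\le2|\al|_{\bS}\big(\Delta_N|\bS^{-1/2}\bm\xi|+|\bm\rho|\big)=o_p(1)\,(\bc^\top\bH_J\bc)^{1/2}.
\end{equation}
The supremum over $\bc$ of $(\al^\top\bm\xi)^2/\bc^\top\bH_J\bc$ is the squared length of a rank $I+1$ projection of $\bS^{-1/2}\bm\xi$. Its mean is at most $I+1$. Therefore
\begin{equation}\label{tight}
\bZ_N^\top\bH_J^{-1}\bZ_N=O_p(1).
\end{equation}

\paragraph{Step 3: the unconstrained limit}
Fix $\bc$ and put $\ba=\bH_*\bc$ and $\Lambda=\mathsf T^*\al=\sum_j\alpha_j\int\Gamma(\cdot,u)b_j(u)\,\dd Q(u)$. Differentiating $\Gamma$ shows that $\al^\top\bm\xi=-N^{-1/2}\sum_n\Lambda'(U_n)$ almost surely. Moreover,
\[
\|\Lambda\|^2=\al^\top\bm V\al\le\bc^\top\bH_J\bc,\qquad
\langle\Lambda,\Psi_{\ba}\rangle=\al^\top\bar\bX\ba=\bc^\top\bH_*\bc=\|\Psi_{\ba}\|^2.
\]
So $\|\Lambda-\Psi_{\ba}\|^2\le\bc^\top(\bH_J-\bH_*)\bc\to0$. With \eqref{lin}, this gives
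\[
\bc^\top\bZ_N=-N^{-1/2}\sum_{n=1}^N\Psi_{\ba}'(U_n)+o_p(1).
\]
The central limit theorem and the Cram\'er--Wold device give $\bZ_N\overset d\to\bZ$. Lemma \ref{lem_gls} and \eqref{HJ} give $\widehat\bH\overset p\to\bH_*$. The last claim in (i) follows from consistency.

\paragraph{Step 4: the constraints}
Since $\bH_*$ may be singular, we need a continuity argument for the projection. Consider deterministic positive definite $\bm A_N\succeq\bH_*$ with $\bm A_N\to\bH_*$. Let $\bm z_N\to\bm z\in\cS$, with $\bm z_N^\top\bm A_N^{-1}\bm z_N$ bounded. Let $\bm t_N$ minimize $(\bm t-\bm z_N)^\top\bm A_N^{-1}(\bm t-\bm z_N)$ over $\cT$, and put $\bm\mu_N=\bm A_N^{-1}(\bm t_N-\bm z_N)$.

Comparison with $\bm t=\bm0$ shows that $\bm\mu_N^\top\bm A_N\bm\mu_N$ is bounded. Hence $\bH_*\bm\mu_N$ is bounded and $(\bm A_N-\bH_*)\bm\mu_N\to\bm0$. So $\bm t_N$ is bounded, and along a subsequence converging to $\bm t$ we have $\bm t-\bm z=\lim\bH_*\bm\mu_N$. Thus $\bm t\in\cT\cap\cS$, and
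\[
\cI(\bm t-\bm z,\bm v)=\lim\bm\mu_N^\top\bm v\qquad\text{for all }\bm v\in\cS.
\]
The optimality conditions say that $\bm\mu_N^\top\bm v\ge0$ for $\bm v\in\cT$, and that $\mu_{N,i}=0$ whenever $t_{N,i}\neq0$. The second condition gives $\bm\mu_N^\top\bm t=0$ for large $N$ in the subsequence. Therefore $\cI(\bm t-\bm z,\bm v-\bm t)\ge0$ for all $\bm v\in\cT\cap\cS$. This identifies $\bm t$ as the $\cI$-projection of $\bm z$ on $\cT\cap\cS$, so the whole sequence $\bm t_N$ converges to that projection.

Now let $\bt_N=\bt^*$, $\bm z_N=\bZ_N$ and $\bm A_N=\widehat\bH/(1-\Delta_N)$. The scalar factor does not change $\bm t_N$, and it ensures $\bm A_N\succeq\bH_J\succeq\bH_*$ with probability tending to one. By \eqref{tight}, Step 3 and Skorokhod's representation along subsequences, $\bm t_N$ converges in law to the limit in (ii). Since $\bm t_N=O_p(1)$, the constraints with $\theta_i^*>0$ hold at $\bt^*+\bm t_N/\sqrt N$ with probability tending to one. On that event $\bm t_N=\sqrt N(\bth-\bt^*)$. \hfill$\Box$

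\section{Proof of Proposition \ref{prop_opt}}\label{app_opt}

\paragraph{Part (i)}
Let $\ba\in\cS$. Integrate $\Psi_{\ba}\,\dd Q=G_{\ba}\,\dd p$ over $[p_j-s,p_j)$, divide by $s$ and let $s\downarrow0$. This gives $q(p_j)\Psi_{\ba}(p_j)=G_{\ba}(p_j)$. By \eqref{interp}, $\ba^\top\bH_0^{-1}\ba\le\cI(\ba)$, strictly unless $\Psi_{\ba}$ is the piecewise linear interpolant. Take $\ba=\bH_*\bc$ and use $(\bc^\top\ba)^2\le(\bc^\top\bH_0\bc)(\ba^\top\bH_0^{-1}\ba)$.

\paragraph{Part (ii)}
The equality follows from Proposition \ref{prop_limit}(i). The inequality is trivial if $\bH_*\bc=\bm0$, so let $\ba=\bH_*\bc\ne\bm0$ and $\Psi=\Psi_{\ba}$. Let $P_t$ be the law with parameter $\bt^*+t\ba$. We show that $P_t$ is differentiable in quadratic mean at $t=0$, with Fisher information $i_0\in(0,\|\Psi\|^2]$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdV} then bounds the risk below by that of a centered normal law with variance $(\bc^\top\ba)^2/i_0\ge\bc^\top\bH_*\bc$, as required.

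Put $\lambda=\max_{i\ge1}|a_i|/\theta_i^*$. Then $|G_{\ba}(u)-G_{\ba}(u')|\le\lambda|Q(u)-Q(u')|$, so $G_{\ba}=v\circ Q$ for a $\lambda$-Lipschitz $v:\R\to\R$. Thus $P_t$ is the image of $P_0$ under $x\mapsto x+tv(x)$. On $(0,1)$, the measure $\dd Q$ is the image of Lebesgue measure under $F$. By \eqref{info}, $\Psi$ vanishes at the atoms of $\dd Q$, so $\Psi\circ F=0$ on every interval where $F$ is constant. For $x<x'$ it follows that
\begin{equation}\label{xspace}
\int_{(x,x']}v\,\dd P_0=\int_{F(x)}^{F(x')}G_{\ba}\,\dd p=\int_{[F(x),F(x'))}\Psi\,\dd Q=\int_x^{x'}\Psi(F(y))\,\dd y.
\end{equation}

Let $\lambda|t|\le1/2$. The map $x\mapsto x+tv(x)$ fixes the zeros of $v$ and sends each component of $\{v\ne0\}$ onto itself. So $P_t=P_0$ on $\{v=0\}$. On each component choose a coordinate $z$ with $\dd x/\dd z=v(x)$. It ranges over all of $\R$ because $v$ is Lipschitz. By \eqref{xspace}, $\dd F/\dd z=\Psi(F)$ there. So $P_0$ has density $g=|\Psi(F)|$ in $z$, and $g'=\Psi'(F)g$. Regard $\varphi=\sqrt g$ as a function on the disjoint union of these lines. It is nonzero and belongs to the Sobolev space $W^{1,2}$, with
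\[
0<i_0:=4\|\varphi'\|_2^2=\int\Psi'(F)^2g\,\dd z\le\|\Psi\|^2.
\]

In the coordinate $z$ the map becomes $\tau_t$, where
\[
\tau_t(z)=z+\int_0^t\frac{v(x)}{v(x+sv(x))}\,\dd s,\qquad \tau_t'(z)=\frac{(1+tv'(x))\,v(x)}{v(x+tv(x))}\quad\text{a.e.}
\]
Hence $|\tau_t(z)-z-t|\le\lambda t^2$. Also $(\tau_t'-1)/t$ is bounded by $4\lambda$ and tends to zero wherever $v$ is differentiable. Consider the unitary operator $\mathsf U_tf=(f\circ\tau_t)\sqrt{\tau_t'}$ on $L_2$. For $f\in W^{1,2}$, Cauchy--Schwarz gives $\|f\circ\tau_t-f(\cdot+t)\|_2=O(t^2)$. Dominated convergence and continuity of translation give $\|f(\cdot+t)(\sqrt{\tau_t'}-1)\|_2=o(t)$. Therefore $\mathsf U_tf=f+tf'+o(t)$ in $L_2$, and by density $\mathsf U_t\to\mathrm{Id}$ strongly.

The square root of the density of $P_t$ in $z$ is $\mathsf U_t^{-1}\varphi$. It satisfies
\[
\|\mathsf U_t^{-1}\varphi-\varphi+t\varphi'\|_2=\|\varphi-\mathsf U_t\varphi+t\,\mathsf U_t\varphi'\|_2=o(t).
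\]
This is differentiability in quadratic mean with information $i_0$. \hfill$\Box$

\section{Proof of Proposition \ref{prop_BE}}\label{app_BE}

In this appendix $\lesssim$ and $O(\cdot)$ hide absolute constants. We may assume that $\beta\le1$ and that $\delta$ is below a small absolute constant, since the claims are trivial otherwise. Then $m\ge16\gamma$ and $\gamma^4/m\le\delta$.

Write $y_n=Q(U_{(n)})$, $u_n=n/M$, $\pi_n=\pi(u_n)$, $V_n=U_{(n)}-u_n$ and $s_n=U_{(n)}-U_{(n-1)}$, with $U_{(0)}=0$ and $U_{(M)}=1$. The moments of the beta distribution give
\begin{equation}\label{moments}
\|V_n\|_{L_4}\lesssim\sqrt{\pi_n/M},\qquad\|s_n\|_{L_4}\lesssim1/M.
\end{equation}
For $\al\in\R^J$ put $\cV(\al)=\sqrt M\sum_j\alpha_jq(p_j)V_{n_j}$. Since $\E V_nV_l=\Gamma(u_n,u_l)/(M+1)$, we have $\|\cV(\al)\|_{L_2}\le|\al|_{\bC}$. Let $\cE$ be the event that $|V_n|\le\pi_n/(8\gamma)$ for all $m\le n\le M-m$. By \eqref{moments},
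\[
P(\cE^c)\lesssim\gamma^4\sum_{n=m}^{M-m}(M\pi_n)^{-2}\lesssim\gamma^4/m\le\delta.
\]

\begin{Lemma}\label{lem_lin}
For every $\al\in\R^J$,
\[
\big\|\mathbf 1_{\cE}\big(\sqrt M\,\al^\top(\bY-\bY^*)-\cV(\al)\big)\big\|_{L_2}\lesssim(\gamma m^{-1/2}+\varepsilon)\,|\al|_{\bC}.
\]
\end{Lemma}

\begin{proof}
Normalize $|\al|_{\bC}=1$. Let $\psi_n$ be the slope of $\sum_j\alpha_jq(p_j)\Gamma(\cdot,p_j)$ on $(u_{n-1},u_n)$. Then $\psi_n-\psi_{n+1}$ equals $\alpha_jq(p_j)$ if $n=n_j$ and is zero otherwise. Also
\begin{equation}\label{psi}
\sum_{n=1}^M\psi_n=0,\qquad\sum_{n=1}^M\psi_n^2=M,\qquad\cV(\al)=\sqrt M\sum_{n=1}^M\psi_ns_n.
\end{equation}
Put $W_n=\int_{u_n}^{U_{(n)}}(q(u)/q(u_n)-1)\,\dd u$. By summation by parts, the quantity to be bounded is $\sqrt M$ times
\begin{equation}\label{parts}
\psi_mW_m-\psi_{M-m+1}W_{M-m}+\sum_{n=m+1}^{M-m}\psi_n(W_n-W_{n-1}).
\end{equation}
All pointwise bounds below hold on $\cE$. On the interval $|u-u_n|\le\pi_n/(2\gamma)$ we have $\pi(u)\asymp\pi_n$. By \eqref{regular}, the oscillation of $\ell_1$ on this interval is $O(1)$ and that of $\ell_2$ is $O(\varepsilon)$. For $m<n\le M-m$, the interval contains all points within $D_n=|V_n|+|V_{n-1}|+1/M$ of $u_n$.

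\emph{Boundary terms.} The sequence $\psi_n$ is constant on the first $m$ indices and on the last $m$, so $|\psi_m|,|\psi_{M-m+1}|\le\sqrt{M/m}$. Also $|W_n|\lesssim\gamma V_n^2/\pi_n+\varepsilon|V_n|$. For $n\in\{m,M-m\}$ this has $L_2$ norm $O((\gamma+\varepsilon\sqrt m)/M)$. The first two terms of \eqref{parts} thus have norm $O((\gamma m^{-1/2}+\varepsilon)/\sqrt M)$.

\emph{Smooth part.} Let $\bar q=e^{\ell_1}$ and $\rho(v,p)=\int_0^v(\bar q(p+s)/\bar q(p)-1)\,\dd s$. Write $W_n=\rho(V_n,u_n)+d_n$. For $p\in[u_{n-1},u_n]$ and $|v|\le\max(|V_n|,|V_{n-1}|)$, \eqref{regular} gives $|\partial_v\rho|\lesssim\gamma|v|/\pi_n$, $|\partial_v^2\rho|\lesssim\gamma/\pi_n$, and
\[
|\partial_p\rho|=\Big|\int_0^v\frac{\bar q(p+s)}{\bar q(p)}\big(\ell_1'(p+s)-\ell_1'(p)\big)\dd s\Big|\lesssim\frac{\gamma v^2}{\pi_n^2}.
\]
Given $U_{(1)},\ldots,U_{(n-1)}$, the spacing $s_n$ has mean $(1-U_{(n-1)})/(M-n+1)$. So
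\[
V_n-V_{n-1}=s_n-\frac1M=\zeta_n-\frac{V_{n-1}}{M-n+1},
\]
where the $\zeta_n$ are martingale differences with $\|\zeta_n\|_{L_4}\lesssim1/M$. Let $g_n=\partial_v\rho(V_{n-1},u_n)$ if $|V_{n-1}|\le\pi_{n-1}/(8\gamma)$, and $g_n=0$ otherwise. Then $g_n$ is predictable. Taylor's formula and $M-n+1\ge M\pi_n$ give
\[
\rho(V_n,u_n)-\rho(V_{n-1},u_{n-1})=g_n\zeta_n+e_n,\qquad
|e_n|\lesssim\frac{\gamma(s_n-1/M)^2}{\pi_n}+\frac{\gamma V_{n-1}^2}{M\pi_n^2}.
\]
By \eqref{moments}, $\|g_n\zeta_n\|_{L_2}\lesssim\gamma/(M\sqrt m)$ and $\|\mathbf 1_{\cE}e_n\|_{L_2}\lesssim\gamma/(M^2\pi_n)$. Orthogonality and \eqref{psi} give $\|\sum\psi_ng_n\zeta_n\|_{L_2}\lesssim\gamma/\sqrt{mM}$. Cauchy--Schwarz and $\sum_{n=m}^{M-m}\pi_n^{-2}\lesssim M^2/m$ give the same bound for $\sum|\psi_n|\,\|\mathbf 1_{\cE}e_n\|_{L_2}$.

\emph{Rough part.} We have $d_n=\int_{u_n}^{U_{(n)}}k_n$, where $k_n(u)=q(u)/q(u_n)-\bar q(u)/\bar q(u_n)$. Let $\lambda_n$ be the supremum of the averages of $\sqrt\pi|\ell_2'|$ over subintervals of $(0,1)$ containing $[u_{n-1},u_n]$. On this cell, $\lambda_n$ is at most the uncentered maximal function of $\sqrt\pi|\ell_2'|$. The Hardy--Littlewood inequality in $L_2$ therefore gives $\sum\lambda_n^2\lesssim M\varepsilon^2$.

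For $|u-u_n|\le D_n$ we have $|k_n(u)|+|k_{n-1}(u)|\lesssim\lambda_nD_n/\sqrt{\pi_n}$. Moreover,
\[
k_n(u)-k_{n-1}(u)=k_{n-1}(u)\Big(\frac{\bar q(u_{n-1})}{\bar q(u_n)}-1\Big)+\frac{q(u)}{q(u_{n-1})}\Big(\frac{q(u_{n-1})}{q(u_n)}-\frac{\bar q(u_{n-1})}{\bar q(u_n)}\Big).
\]
The two brackets are $O(\gamma/(M\pi_n))$ and $O(\lambda_n/(M\sqrt{\pi_n}))$. Since $\gamma D_n\le\pi_n$, the whole expression is $O(\lambda_n/(M\sqrt{\pi_n}))$. Hence
\[
|d_n-d_{n-1}|=\Big|\int_{U_{(n-1)}}^{U_{(n)}}k_n-\int_{u_{n-1}}^{u_n}k_n+\int_{u_{n-1}}^{U_{(n-1)}}(k_n-k_{n-1})\Big|\lesssim\frac{\lambda_nD_n}{\sqrt{\pi_n}}\Big(s_n+\frac1M\Big).
\]
The right side has $L_2$ norm $O(\lambda_nM^{-3/2})$. Finally, $\sum|\psi_n|\lambda_nM^{-3/2}\lesssim\varepsilon/\sqrt M$. Adding the three contributions to \eqref{parts} proves the lemma.
\end{proof}

\begin{Lemma}\label{lem_mult}
Let $\widetilde\bC$ be the matrix $\bC$ with $q$ replaced by $\widetilde q>0$. Write $\log(q/\widetilde q)(p)=\phi(\logit p)$ on $[p_1,p_J]$. Suppose that $\phi$ is absolutely continuous, $|\phi|\le\Delta\le1$, and $\phi'=\phi_1+\phi_2$ with $|\phi_1|\le\Delta$ and $\int\phi_2^2\,\dd t\le\Delta^2$. Then $\widetilde\bC\preceq(1+O(\Delta))\bC$ and $\bC\preceq(1+O(\Delta))\widetilde\bC$.
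\end{Lemma}

\begin{proof}
Extend $\phi$ by constants and put $\omega=e^{\phi\circ\logit}$. For $\Psi\in\cH$, Hardy's inequality gives $\|\Psi/\pi\|_2\le4\|\Psi\|$. Using also $\Psi^2\le\pi\|\Psi\|^2$ and $\dd t=\dd p/\pi$, we get
\[
\|\omega\Psi-\Psi\|\lesssim\Delta\|\Psi\|+\Delta\|\Psi/\pi\|_2+\Big(\int\phi_2(\logit p)^2\,\frac{\Psi^2}{\pi^2}\,\dd p\Big)^{1/2}\lesssim\Delta\|\Psi\|.
\]
If $\Psi$ is feasible in \eqref{interp} for $q$, then $\omega\Psi$ is feasible for $\widetilde q$. So $\widetilde\bC^{-1}\preceq(1+O(\Delta))\bC^{-1}$. The other inequality is symmetric.
\end{proof}

\begin{Lemma}\label{lem_pilot}
There is an event $\cE_0$, determined by the pilot sample, such that $P(\cE_0^c)\lesssim\eta$ and $(1-O(\delta))\bC\preceq\widehat\bC\preceq(1+O(\delta))\bC$ on $\cE_0$.
\end{Lemma}

\begin{proof}
Write $Q(p)=Q^\sharp(\logit p)$ and $L=\log(Q^\sharp)'$. Then $L=L_1+L_2$, where $L_1$ corresponds to $\ell_1+\log\pi$ and $L_2$ to $\ell_2$. By \eqref{regular}, $|L_1'|+|L_1''|\lesssim\gamma$ and $\int L_2'^2\,\dd t\le\varepsilon^2$. In particular, $L$ oscillates by $O(\delta)$ on intervals of length $3\eta$.

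Put $t_k=k\eta$. Then $z_k=Q^\sharp(\widehat t_k)$, where $\widehat t_k$ is the logit of a uniform sample quantile. For $|t_k|\le T+2\eta$, the level $p$ with logit $t_k$ satisfies $N_0\pi(p)\gtrsim\eta m\,e^{T-|t_k|}$. By \eqref{moments} for the pilot sample,
\[
P(|\widehat t_k-t_k|>\eta^3)\lesssim(\eta^7m)^{-2}e^{-2(T-|t_k|)}=\eta^2e^{-2(T-|t_k|)}.
\]
The sum over these $k$ is $O(\eta)$. Let $\cE_0$ be the event that $|\widehat t_k-t_k|\le\eta^3$ for all of them.

On $\cE_0$ we have $\widehat L(t_k)=\bar L_k+O(\eta^2)$, where $\bar L_k=\log(\eta^{-1}\int_{t_k}^{t_{k+1}}e^L)$. Thus $|L-\widehat L|\lesssim\delta$. By the mean value theorem for integrals, $\bar L_{k+1}-\bar L_k=L(s+\eta)-L(s)$ for some $s\in[t_k,t_{k+1}]$. For $t\in(t_k,t_{k+1})$ it follows that
\[
\widehat L'(t)=L_1'(t)+O(\gamma\eta)+\chi_k,\qquad\text{where}\quad \eta\chi_k^2\le\int_{t_k}^{t_{k+2}}L_2'^2.
\]
Lemma \ref{lem_mult} now applies to $\phi=L-\widehat L$, with $\phi_2=L_2'-\chi_k$ on $(t_k,t_{k+1})$ and $\Delta\lesssim\delta$.
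\end{proof}

\paragraph{Completion of the proof}
Normalize $\bc^\top\bH_0\bc=1$, and take $\al,\widehat\al$ from Lemma \ref{lem_gls} with $\bS=\bC$. On $\cE_0$ we have $|\widehat\al-\al|_{\bC}\lesssim\delta$. Write
\begin{equation}\label{decomp}
\sqrt M\,\bc^\top(\btt-\bt^*)=\cV(\al)+\Big[\sqrt M\,\widehat\al^\top(\bY-\bY^*)-\cV(\al)\Big]+\sqrt M\,\widehat\al^\top(\bY^*-\bX\bt^*).
\end{equation}
The last term is $O(\beta)$ on $\cE_0$. Condition on the pilot sample, apply Lemma \ref{lem_lin} to $\widehat\al$, and use the variance bound for $\cV(\widehat\al-\al)$. This shows that the bracket, restricted to $\cE\cap\cE_0$, has $L_2$ norm $O(\delta)$.

For this $\al$ we have $\sum_j\alpha_jq(p_j)\Gamma(\cdot,p_j)=\Lambda_{\bH_0\bc}$, so the slopes in \eqref{psi} satisfy $\max_n\psi_n^2\le M\kappa$. Write $s_n=E_n/(M\bar E)$, where $E_1,\ldots,E_M$ are i.i.d.\ standard exponential. Their mean $\bar E$ is independent of the spacings. Then $\bar E\,\cV(\al)=M^{-1/2}\sum\psi_n(E_n-1)$, and this differs from $\cV(\al)$ by at most $M^{-1/2}\le\delta$ in $L_2$. By the Berry--Esseen theorem for independent summands, its law is within $O(\sqrt\kappa)$ of $\Phi$ in Kolmogorov distance.

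By Chebyshev's inequality, an additive error with $L_2$ norm $O(\delta)$ adds $O(\delta^{2/3})$ to this distance. The complement of $\cE\cap\cE_0$ adds $O(\delta)$. Replacing $M$ by $N$, or $\bH_0$ by $\widehat\bH$, multiplies the statistic by $1+O(\delta)$ on $\cE_0$ and adds $O(\delta)$. This proves \eqref{BE}.

Finally, \eqref{decomp} gives $\E[\mathbf 1_{\cE\cap\cE_0}(\widetilde\theta_i-\theta_i^*)^2]\lesssim(\bH_0)_{ii}/N$. We have $\bth=\btt$ unless $\widetilde\theta_i<0$ for some $i\ge1$. Chebyshev's inequality and a union bound give \eqref{inactive}. \hfill$\Box$

\section{Proof of Proposition \ref{prop_spline}}\label{app_spline}

Constants here depend on $r$ and $\gamma_0$. For $h=G_{\ba}$, equivalence of norms for polynomials on each cell and stability of the B-spline basis \citep{deBoor} give
\begin{equation}\label{inverse}
\|h''\|_2\lesssim K\|h'\|_2,\qquad\max_{i\ge1}|a_i|\lesssim\|h'\|_\infty\lesssim\sqrt K\|h'\|_2,\qquad \max_{1\le i<I}|a_{i+1}-a_i|\lesssim\frac{\|h''\|_\infty}K.
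\end{equation}
At $\bt^\circ$ we have $\ba\in\cS$ if and only if $h(0)=h(1)=0$. In that case $\Psi_{\ba}=h/q^\circ$ and $\cI(\ba)\asymp\|h'\|_2^2$. So \eqref{inverse} gives $\sigma_i^2\lesssim K$, and the choice $h(p)=Q_i(p)-Q_i(1)p$ gives $\sigma_i^2\gtrsim K$. Let $F^\circ$ be the inverse of $Q^\circ$.

\paragraph{Part (i)}
The levels $p_j$ divide $[0,1]$ into cells of length at most $d=2m/M$, and $Kd\to0$. Suppose $\ba^\top\bX^\top\bC^{-1}\bX\ba\le1$. Put $h=G_{\ba}$, $\Psi=h/q^\circ$ and $S=\|\Psi'\|_2+\|\Psi\|_\infty$. Here $\Psi$ need not vanish at $0$ and $1$. By \eqref{inverse}, $\|\Psi''\|_2\lesssim KS$ and $\|\Psi'\|_\infty\lesssim\sqrt KS$.

Use \eqref{interp} and Poincar\'e's inequality on the inner cells, and the supremum bound on the two outer cells. This gives
\[
\|\Psi'\|_2^2\le1+O(K^2d^2+Kd)S^2,\qquad|\Psi(0)|+|\Psi(1)|\le2\sqrt d\,(1+\|\Psi'\|_2).
\]
Hence $S=O(1)$, which also shows that $\bX$ has full column rank. It follows that $\|\Psi'\|_2\le1+o(1)$ and $|h(0)|+|h(1)|=o(1)$. The spline $h(p)-h(0)(1-p)-h(1)p$ therefore has information at most $1+o(1)$, and its $i$-th coefficient is $a_i+o(1)$. So $|a_i|\le(1+o(1))\sigma_i$. With Proposition \ref{prop_opt}(i), this gives
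\begin{equation}\label{diag}
(\bH_0)_{ii}=(1+o(1))\,\sigma_i^2\qquad\text{uniformly in }i\ge1.
\end{equation}
Now $Q^\circ$ is $(\gamma,0)$-regular for a fixed $\gamma$, and $\kappa\le1/m\to0$. Proposition \ref{prop_BE} gives (i).

\paragraph{Part (ii)}
For $\bt\in\cB(R)$ put $g=G_{\bt}-Q^\circ$, so that $\|g'\|_2\lesssim R/\sqrt N$. Then $\log G_{\bt}'=\log q^\circ+\ell_2$ with $\ell_2=\log(1+g'/q^\circ)$. By \eqref{inverse},
\[
\|\ell_2\|_\infty+\|\ell_2'\|_2\lesssim RK/\sqrt N\to0.
\]
So $G_{\bt}$ is $(\gamma,o(1))$-regular. By Lemma \ref{lem_mult}, \eqref{diag} remains true when $\bH_0$ is computed at $\bt$. Also $\theta_i\ge1/\gamma_0-R\sigma_i/\sqrt N$, so the sum in \eqref{inactive} is $O(K^2/N)=o(1)$. Proposition \ref{prop_BE} gives the uniform limit for $\widehat\theta_i$.

For the lower bound, let $\ba$ be the $i$-th column of $\bH_*$ divided by $\sigma_i$. Then $\cI(\ba)=1$ and $a_i=\sigma_i$. Fix $t$ and put $g=tG_{\ba}/\sqrt N$. Under $\bt^\circ+t\ba/\sqrt N$, an observation transformed by $F^\circ$ has the law of $\tau(U)$, where $U$ is uniform and $\tau=F^\circ\circ(Q^\circ+g)$. We have $\|g\|_\infty=O(N^{-1/2})$ and $\|g'\|_\infty=O(\sqrt{K/N})$. Taylor's formula gives, uniformly on $[0,1]$,
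\[
\tau(p)=p+\frac{g(p)}{q^\circ(p)}+O(1/N),\qquad\tau'=\frac{q^\circ+g'}{q^\circ\circ\tau}=1+\frac{t\Psi_{\ba}'}{\sqrt N}+O(\sqrt K/N).
\]
The density of $\tau(U)$ is therefore $f=1-tN^{-1/2}\,\Psi_{\ba}'\circ\tau^{-1}+O(K/N)$. By Cauchy--Schwarz,
\[
\|\Psi_{\ba}'\circ\tau^{-1}-\Psi_{\ba}'\|_2=O(N^{-1/2})\,\|\Psi_{\ba}''\|_2=O(K/\sqrt N).
\]
Hence $\|\sqrt N(f-1)+t\Psi_{\ba}'\|_2\to0$ and $\|f-1\|_\infty\to0$. Expanding the logarithm, the log-likelihood ratio under $\bt^\circ$ is
\[
-tN^{-1/2}\sum_{n=1}^{N+N_0}\Psi_{\ba}'(U_n)-t^2/2+o_p(1).
\]
Since $\|\Psi_{\ba}'\|_\infty=o(\sqrt N)$, Lindeberg's theorem applies. The experiments indexed by $t$ thus converge to the shift experiment $\cN(t,1)$, and $t=\sqrt N(\theta_i-\theta_i^\circ)/\sigma_i$. The asymptotic minimax theorem \citep{LY} bounds the limiting risk below by the minimax risk in the shift experiment, which is $\int\cL\,\dd\Phi$.

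\paragraph{Part (iii)}
We first construct a change of the probability scale that shifts the central knots by one position. Away from the endpoints, $B_{l+1}(p+1/K)=B_l(p)$ and $\int B_l=1/K$. Put $d_l=\theta^\circ_{l+1}-\theta^\circ_l$ if the support of $B_l$ meets $[1/4,3/4]$. Put $d_l=d_-$ for all smaller $l\ge1$ and $d_l=d_+$ for all larger $l$. Let $D=\sum_{l\ge1}d_lQ_l$. Then $D(0)=0$, and $D'(p)=q^\circ(p+1/K)-q^\circ(p)$ on $[1/4,3/4]$. Choose $d_-$ and then $d_+$ so that
\[
D(p)=Q^\circ(p+1/K)-Q^\circ(p)\ \text{ on }[1/4,3/4],\qquad D(1)=0.
\]
The central $d_l$ are $O(1/K)$ by \eqref{inverse}. So are $d_\pm$, because the B-splines in each outer group have total integral at least $1/8$ for large $K$. Therefore $\tau=F^\circ\circ(Q^\circ+D)$ is an increasing bijection of $[0,1]$. It satisfies $\tau(p)=p+1/K$ on $[1/4,3/4]$, and $\tau'=1+O(1/K)$ everywhere.

Let $\nu=c_1R\sqrt{K/N}$, with $c_1>0$ to be chosen. The function $Q_i-Q_{i+1}$ is supported in $[1/3,2/3+1/K]$, so its composition with $\tau$ is $Q_{i-1}-Q_i$. Define two parameters by
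\[
G_{\bt^1}=Q^\circ+\nu(Q_i-Q_{i+1}),\qquad G_{\bt^2}=G_{\bt^1}\circ\tau=Q^\circ+D+\nu(Q_{i-1}-Q_i).
\]
Both lie in $\bm\Theta$ for large $N$, since $\nu\to0$. For $k=1,2$,
\[
N\,\cI(\bt^k-\bt^\circ)\lesssim N\nu^2/K+N/K^2\le c_1^2R^2+b^{-2}.
\]
So both lie in $\cB(R)$ if $c_1$ is small and $R\ge R_0$. Moreover, $\theta_i^1-\theta_i^2=2\nu-d_i\ge\nu$ for large $N$, because $K\nu\to\infty$.

The two distributions are the images of the laws of $U$ and $\tau(U)$ under the same map $G_{\bt^1}$. The density of $\tau(U)$ is $1+O(1/K)$, so their Hellinger affinity is at least $1-O(K^{-2})$. For $N+N_0\le2N$ observations, the affinity is at least some $c_2>0$, since $N/K^2\le b^{-2}$. By Le Cam's inequality, the two error probabilities of any test sum to at least $c_2^2/2$. Hence
\[
\max_{k=1,2}P_{\bt^k}\big(|T_N-\theta_i^k|\ge\nu/2\big)\ge c_2^2/4.
\]
Since $\nu\gtrsim c_1R\sigma_i/\sqrt N$, and $c_1$ and $c_2$ do not depend on $R$, this proves (iii). \hfill$\Box$

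\end{document}
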